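# The Limits of No-Underbidding in Simultaneous 2nd Price Item Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman and Shabtai showed that adding no-underbidding to no-overbidding raises the price of anarchy (PoA) of simultaneous 2nd price auctions with submodular bidders from $1/2$ to $2/3$. Their formal condition refers to an optimal allocation, so a bidder cannot check it from her own valuation. We ask whether the improvement can come from a *local* condition, meaning an arbitrary restriction that involves only a bidder's own valuation, bids and won bundle.

For conditions that imply no-overbidding and preserve the existence of correlated equilibria, it cannot. Take $m$ items and $n\ge 3m$ bidders, and suppose that such a condition admits a correlated equilibrium whenever one bidder has a coverage valuation and the rest are unit-demand. We prove that it then admits a pure equilibrium, in a unit-demand market, with at most a $1/2+O(m^{-1/9})$ fraction of the optimal welfare.

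We also determine the reach of the natural local condition, that every bid is at least the item's marginal value. A valuation admits an equilibrium with this condition and no-overbidding against all gross substitutes opponents if and only if it is itself gross substitutes. For submodular bidders, the smallest overbidding factor that guarantees a pure equilibrium with this condition is exactly $m-1$.

## 1 Introduction

In a simultaneous 2nd price auction (S2PA), $n$ bidders with valuations over bundles place a separate bid on each of $m$ items. Each item goes to its highest bidder at the second highest bid. Without restrictions on the bids, equilibria can have arbitrarily low welfare. Guarantees for this format therefore come with assumptions on how bidders behave.

**PoA of S2PA: Background.** The usual assumption is *no-overbidding* (NOB): a bidder's winning bids add up to at most her value for what she wins. Christodoulou, Kovács and Schapira [3] proved that submodular markets always have a pure Nash equilibrium (PNE) satisfying NOB, and that the PoA of these equilibria is $1/2$. Simultaneous 1st price auctions (S1PA) guarantee the better ratio $1-1/e$ with no restriction on bids [16].

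Feldman and Shabtai [6] observed that bidders in the bad equilibrium of [3] bid less than their marginal values. They showed that such a bid is weakly dominated once the bids on the other items are fixed. They then proved a tight PoA of $2/3$ for submodular bidders under NOB and *item no-underbidding* (iNUB). This puts S2PA ahead of the first price bound.

### 1.1 Local Conditions

The dominance argument applies to every item. We write NUB for the condition it suggests, that every bid is at least the item's marginal value. The condition iNUB asks for less: it constrains a bidder only on items that she loses but would receive in an optimal allocation. This matters for existence. The equilibrium constructed in [6, Theorem 6.1] has an optimal allocation, so iNUB constrains nobody, and all losing bids are zero. Under NUB there may be no equilibrium at all.

**Example 1.1.** There are two submodular bidders and three items $x,x',y$. Bidder 1 values each single item at $10$, the pairs $xy$ and $x'y$ at $15$, and any bundle containing $xx'$ at $20$. Bidder 2 gets $6$ from $y$, and a further $9$ if she has at least one of $x,x'$.

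In a PNE with NUB, no loser of an item has a higher marginal value for it than its winner. This forces bidder 1 to win $xx'$ and bidder 2 to win $y$ (see Proposition 5.1). By NUB, bidder 2 bids at least $9$ on each of $x,x'$, which leaves bidder 1 a utility of at most $2$. By NOB, bidder 2 bids at most $6$ on $y$. Bidder 1 would rather buy $y$ alone, so no PNE satisfies both conditions.

One might try to repair NUB by scaling it down, by imposing it on selected items, or by tying losing bids to winning bids. All such repairs are *local*: whether a bidder complies depends only on her own valuation, bids and bundle. NOB is local as well, while iNUB is not.

**Main Question.** *Can a local strengthening of NOB improve on the ratio $1/2$ for submodular bidders and still guarantee that an equilibrium exists?*

### 1.2 Our Contribution

Our main result rules out any constant improvement. The condition may depend on $n$, $m$ and the names of the bidders and items. It need not be continuous, scale invariant or computable.

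**Theorem [local conditions, NOB]:** Let $n\ge 3m$, and consider a local condition that implies NOB. Suppose that it admits a correlated equilibrium in every market with one coverage bidder and $n-1$ unit-demand bidders. Then its PoA is at most $1/2+O(m^{-1/9})$, even for pure equilibria of unit-demand markets (see Theorem 3.1).

The one coverage bidder is necessary. If ties may be broken as part of the equilibrium, some local condition implying NOB has PoA $1$ and admits a PNE in every gross substitutes market (Observation 4.1).

**Equilibrium existence.** For NUB itself we find the exact boundary.

**Theorem [gross substitutes, NOB and NUB]:** Every gross substitutes market has an efficient PNE satisfying NOB and NUB. Every other monotone valuation can be paired with one gross substitutes opponent so that not even a coarse correlated equilibrium satisfies both (see Theorem 4.1).

**Theorem [submodular valuations, NUB]:** For $m\ge2$, every submodular market has an efficient PNE satisfying NUB in which bidders overbid by a factor of at most $m-1$. For $m\ge 3$, no smaller factor guarantees a PNE with NUB, even for two bidders (see Theorem 5.1 and Proposition 5.1).

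The same construction keeps NOB intact if NUB is scaled down by a factor of $m-1$. The best local condition that implies NOB and has a correlated equilibrium in every submodular market therefore has PoA between $1/2+\Omega(1/m)$ and $1/2+O(m^{-1/9})$, for $n\ge 3m$.

| Condition | Local | Equilibrium always exists | PoA |
|---|---|---|---|
| NOB | yes | yes [3] | $1/2$ [3] |
| NOB + iNUB | no | yes [6] | $2/3$ [6] |
| NOB + NUB | yes | no\* | $2/3$ [6] |
| NOB + $\frac1{m-1}$-NUB | yes | yes\* | $\ge \frac12+\frac1{4m-2}$\* |
| Any condition implying NOB ($n\ge3m$) | assumed | assumed (correlated) | $\le\frac12+O(m^{-1/9})$\* |

*Table 1: S2PA with submodular bidders under full information. New results are marked with \*.*

**S1PA vs. S2PA.** These results do not contradict those of [6]. They show that a condition which combines NOB, guaranteed existence and the ratio $2/3$ has to look beyond the individual bidder, as iNUB does. Under a local condition with the first two properties, the PoA of S2PA stays below $1-1/e$ in large markets.

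Theorem 3.1 does not cover conditions that permit overbidding, depend on payments or on other bidders' bids, hold only in expectation, or admit only coarse correlated equilibria.

### 1.3 Our Techniques

We know nothing about the condition except that it admits equilibria. So we use equilibria of one family of markets to find behaviors that it must permit, and then combine these behaviors in a different market.

The first step uses a coverage bidder who can give up any one of many blocks of items. If her rivals bid much on a block that she holds, she switches blocks. The condition must therefore permit two kinds of unit-demand bidder. A *stubborn* bidder bids almost her full value on one item and almost nothing on a close substitute. A *quiet* bidder wins nothing and bids almost nothing on an item she wants. When a stubborn bidder holds the item that a quiet bidder wants, the pair loses about half of its welfare.

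These bidders account for a negligible part of the welfare in the markets that produce them. The second step collects $\Omega(m)$ such pairs from different markets, chosen so that all their other large bids fall on one small common set of items.

**Related work.** Combining accepted behaviors from different inputs is the cut-and-paste argument of communication complexity, used for markets by Nisan and Segal [12]. Hiding a private item among shared ones appears in the correlated lower bounds of [2, 5] and in the simultaneous communication bounds of [4]. The closest general impossibility result is Roughgarden's [15], which turns hardness of welfare maximization into limits on the PoA. That route cannot go below $1-1/e$ for submodular bidders, since this ratio is efficiently achievable [17].

Theorem 4.1 parallels the maximal domain theorem of Gul and Stacchetti [9] for Walrasian equilibrium (see also [18]). It does not follow from that theorem, because equilibria with NOB and NUB need not be Walrasian or efficient [6, Example 1.2]. Other relaxations of Walrasian equilibrium, namely conditional [8], endowment [1] and two-price [7] equilibria, do exist in all submodular markets.

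## 2 Preliminaries

### 2.1 Auctions

A *market* consists of $n\ge2$ monotone valuations $v_i:2^{[m]}\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. We write $v(T\mid S)=v(S\cup T)-v(S)$, and $q(S)=\sum_{j\in S}q_j$ for a vector $q$.

A *profile* consists of bids $b_{ij}\ge0$ and, for each item, a priority order that breaks ties. Every item is allocated. Bidder $i$ wins a bundle $S_i$, faces prices $p_{ij}=\max_{i'\ne i}b_{i'j}$, and has utility $v_i(S_i)-p_i(S_i)$. The welfare is $SW=\sum_i v_i(S_i)$, and $OPT$ is its maximum over all allocations.

Deviations change bids and leave the priority orders unchanged. Except for Observation 4.1, our results hold whether the orders are fixed in advance or are part of the equilibrium.

A distribution over profiles is a *correlated equilibrium* (CE) if no bidder gains in expectation by replacing her bid vector with a function of it. It is a *coarse correlated equilibrium* (CCE) if this holds for constant functions. Pure and mixed Nash equilibria are CE. A profile is a PNE exactly when every $S_i$ maximizes $v_i(T)-p_i(T)$. To *buy $T$* means to outbid all possible opposing bids on $T$ and to bid $0$ elsewhere. This yields utility at least $v_i(T)-p_i(T)$.

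### 2.2 Valuation Classes

- **Unit-demand:** $v(S)=\max_{j\in S}v(j)$. This includes the *null* valuation $v\equiv0$.
- **Submodular:** $v(j\mid S)\ge v(j\mid T)$ whenever $S\subseteq T$ and $j\notin T$.
- **Coverage:** each item covers a subset of a weighted ground set, and $v(S)$ is the weight covered by $S$. Unit-demand valuations are coverage, and coverage valuations are submodular.
- **Gross substitutes (GS):** we use the characterization of [14] (see also [13]). A valuation is GS if and only if it is submodular and, for all $S$ and all distinct $x,x',y\notin S$, the function $u=v(\cdot\mid S)$ satisfies
$$u(xx')+u(y)\le\max\{u(xy)+u(x'),\ u(x'y)+u(x)\}.\tag{1}$$

The sum of an additive and a unit-demand valuation is GS. Every GS market has *Walrasian prices* $q\ge0$: in every optimal allocation, each $S_i$ maximizes $v_i(T)-q(T)$ [11, 9].

### 2.3 Local Conditions

**Definition 2.1 (Local condition).** Fix $n$ and $m$. A *local condition* $\Lambda$ assigns to each bidder $i$ an arbitrary set $\Lambda_i$ of triples (valuation, bundle, bid vector). A profile satisfies $\Lambda$ in a market if $(v_i,S_i,b_i)\in\Lambda_i$ for all $i$. A distribution satisfies $\Lambda$ if its profiles do so almost surely.

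**Definition 2.2 (NOB and NUB).** For $\gamma\ge1$ and $0<\beta\le1$:

- $\gamma$-NOB requires $b_i(S_i)\le\gamma\, v_i(S_i)$.
- $\beta$-NUB requires $b_{ij}\ge\beta\, v_i(j\mid S_i\setminus\{j\})$ for every item $j$.

NOB and NUB are the cases $\gamma=1$ and $\beta=1$.

Thus NUB forbids underbidding in the sense of [6, Definition 4.1], with ties resolved as in the auction. Under NOB every bid, winning or losing, is at most $\max_i v_i([m])$.

## 3 S2PA with Arbitrary Local Conditions

**Theorem 3.1.** *There are absolute constants $m_0$ and $\kappa$ such that the following holds for all $m\ge m_0$ and $n\ge3m$. Let $\Lambda$ be a local condition that implies NOB. Suppose that every market with one coverage bidder and $n-1$ unit-demand bidders has a CE satisfying $\Lambda$. Then some unit-demand market with $OPT>0$ has a PNE that satisfies $\Lambda$ and has*
$$SW\le\left(\tfrac12+\kappa m^{-1/9}\right)OPT.$$

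Fix such a $\Lambda$ for the rest of this section, and set
$$k=\lfloor m^{1/9}\rfloor,\qquad \delta=1/k,\qquad \theta=30\delta,\qquad L=40k,$$
$$V=3L(L-1)k^2,\qquad R=20V,\qquad g=Lk+L+R.$$
Both $V$ and $g$ are $O(k^4)$. Choose $m_0$ so that $k\ge100$ and $m\ge5(g+1)$ whenever $m\ge m_0$.

### 3.1 Guarded Markets

A *guard* of item $j$ at level $c_j>0$ has value $c_j$ for bundles containing $j$ and value $0$ for all other bundles. A market is *guarded* if every item $j$ has two guards at the same level $c_j$. An item is *worthless* to a bidder if all her marginal values for it are zero.

**Lemma 3.1.** *In a CE of a guarded market that satisfies NOB, the following hold almost surely.*

*(a) The winning bid on each item $j$ is at least $c_j$.*

*(b) A bidder whose bundle has value zero wins nothing. A guard of $j$ either wins nothing, or wins exactly $\{j\}$ with a bid of $c_j$.*

*(c) If an item is worthless to its winner, then all other bids on it are zero.*

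*Proof.* For (a), let a guard of $j$ raise her bid on $j$ to $c_j$ whenever it is lower. This never hurts her. It strictly helps whenever she was losing $j$ to a bid below $c_j$, so this event has probability zero. At least one of the two guards loses $j$, which gives (a). Part (b) follows from (a) and NOB.

For (c), let a bidder change her bid on a worthless item to zero. This never hurts her, and it strictly helps whenever she was winning that item at a positive price. ∎

### 3.2 Stubborn and Quiet Bidders

**Definition 3.1.** Let $K\subseteq[m]$, let $z,x\notin K$ be distinct items, and let $i$ be a bidder.

The tuple $(i,z,x,K)$ is *stubborn* if $\Lambda_i$ contains a triple $(v,\{z\},b)$ in which

- $v$ is unit-demand with $v(z)=1$, $v(x)=1-\theta$, $v(j)\le1-\theta$ on $K$, and $v(j)=0$ elsewhere;
- $b_z\ge1-\delta/2$, $b_j\le V$ on $K$, and $b_j<\theta$ outside $K\cup\{z\}$.

The tuple $(i,z,K)$ is *quiet* if $\Lambda_i$ contains a triple $(v,\emptyset,b)$ in which

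- $v$ is unit-demand with $v(z)=1-\theta$, $v(j)\le1-\theta$ on $K$, and $v(j)=0$ elsewhere;
- $b_j\le V$ on $K$, and $b_j<\theta$ outside $K$.

These properties depend only on the tuple and on $\Lambda$. The next lemma shows that both are common.

**Lemma 3.2.** *Choose uniformly at random a bidder $i$, a set $K$ of $g$ items, and distinct items $z,x\notin K$. Then $(i,z,x,K)$ is stubborn with probability at least $1/3$, and $(i,z,K)$ is quiet with probability at least $5/6$.*

*Proof.* We use a gadget with $g$ items. It has $L$ disjoint *blocks* $X_1,\dots,X_L$ of $k$ items each, with union $X$. It also has *heavy* items $z_1,\dots,z_L$ and $y_1,\dots,y_R$. Its bidders are as follows, and all unlisted values are zero.

- Bidder $C$ has a coverage valuation. The ground set consists of all unordered pairs of items from different blocks, each of weight $6$. An item covers the pairs that contain it. The total weight is $V$.
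- For $t\in[L]$, the unit-demand bidder $A_t$ values $z_t$ at $1$ and each item of $X_t$ at $1-\theta$.
- For $t\in[L]$, the unit-demand bidder $D_t$ values each item of $X_t$ at $1-\theta$.
- For $r\in[R]$, the unit-demand bidder $B_r$ values $y_r$ at $1$ and each of $z_1,\dots,z_L$ at $1-\theta$.

We call $z_t$ the *own item* of $A_t$, and $y_r$ the own item of $B_r$. The bidders $B_r$ are needed because NOB lets $C$ win the items $z_t$, although they are worthless to her.

A *placement* maps the gadget's items injectively into $[m]$ and its $1+2L+R\le m$ bidders injectively into $[n]$. Complete each placement to a guarded market. The guard level is $1-\delta/2$ on heavy items and $\delta$ on every other item of $[m]$, and the remaining bidders are null. For each placement, fix a CE that satisfies $\Lambda$. Steps 1–3 concern one such CE, and statements about profiles hold almost surely.

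*Step 1: who can win what.* A bidder who wins her own item has value $1$ and bids at least $1-\delta/2$ on it. Every other winning bid is at least $\delta$, so by NOB she wins nothing else. Any other unit-demand gadget bidder has value at most $1-\theta<1-\delta/2$, so she wins no heavy item. Together with Lemma 3.1(b), this gives:

(i) Each heavy item goes to the bidder whose own item it is, to one of its guards, or to $C$.

(ii) Bidder $B_r$ wins $\{y_r\}$ or nothing.

(iii) If $C$ wins all of $X_t$, then $A_t$ wins $\{z_t\}$ or nothing, and $D_t$ wins nothing.

An item outside the gadget goes either to one of its guards, with a bid of $\delta$, or to a bidder for whom it is worthless. By NOB and Lemma 3.1(c):

(iv) All bids are at most $V$, and all losing bids outside the gadget are at most $\delta$.

*Step 2: the rivals of $C$ bid little on the blocks.* Let $N$ be the number of blocks that $C$ does not win entirely. She leaves at least $\binom N2$ pairs uncovered, so her value is at most $V-3N(N-1)$.

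By (ii), (iii) and Lemma 3.1(b), the items of $X$ that $C$ loses go to their guards or to the bidders $A_t,D_t$ of these $N$ blocks. The guards' winning bids on these items total at most $Nk\delta=N$. Those of the $2N$ other bidders total at most $2N$, by NOB. Hence $p_C(X\setminus S_C)\le3N$, and the utility of $C$ is at most
$$V-3N(N-1)-p_C(X)+3N.$$
For any fixed $t$, buying $X\setminus X_t$ covers every pair and yields utility at least $V-p_C(X)+p_C(X_t)$. The equilibrium condition gives
$$0\le\mathbb E[p_C(X_t)]\le3\,\mathbb E\big[1-(N-1)^2\big].$$
Therefore $\mathbb E[p_C(X_t)]\le3$. Also $\mathbb E[(N-1)^2]\le1$, so $\mathbb E[N]\le2$.

Now draw $t\in[L]$, $x\in X_t$ and $r\in[R]$ uniformly, independently of the profile. Let $E_1$ be the event that $C$ does not win all of $X_t$, and let $E_2$ be the event that $p_{Cx}\ge\theta$. Using Markov's inequality for $E_2$,
$$\Pr[E_1]\le\frac2L=\frac1{20k},\qquad \Pr[E_2]\le\frac{3}{k\theta}=\frac1{10}.$$

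*Step 3: guards rarely win heavy items.* Let $E_3$ be the event that a guard wins $z_t$. Suppose that $A_t$ raises her bid on $z_t$ to $1$ whenever it is lower. On $E_1$ this costs her at most $1$. Outside $E_1$ it does not hurt her, by (iii). On $E_3\setminus E_1$ she moves from winning nothing to winning $z_t$ at price $1-\delta/2$, and so gains $\delta/2$. Averaging the CE constraints over $t$ gives
$$\Pr[E_3\setminus E_1]\le\frac2\delta\Pr[E_1]\le\frac1{10}.$$

By (ii), the corresponding deviation on $y_r$ never hurts $B_r$, and it strictly helps her whenever a guard wins $y_r$. So $y_r$ goes to $B_r$ or to $C$. Let $E_4$ be the event that $C$ wins $y_r$. By NOB, $C$ wins at most $2V$ heavy items, so $\Pr[E_4]\le2V/R=1/10$.

*Step 4: a random placement.* Choose the placement uniformly as well, independently of the gadget roles $t,x,r$. For a set $J$ of one or two gadget items, let $K_J$ consist of the gadget items outside $J$ together with $|J|$ uniformly random items outside the gadget. Then $|K_J|=g$, and each of the tuples
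$$\tau_A=(A_t,z_t,x,K_{\{z_t,x\}}),\qquad \tau_B=(B_r,y_r,z_t,K_{\{y_r,z_t\}}),\qquad \tau_D=(D_t,x,K_{\{x\}})$$
is uniformly distributed, as in the statement of the lemma.

Outside $E_1\cup E_2$, bidder $D_t$ wins nothing and bids less than $\theta$ on $x$. The profile satisfies $\Lambda$, so by (iv) the tuple $\tau_D$ is quiet. This has probability at least $9/10-1/(20k)\ge5/6$.

With probability at least $7/10-1/(20k)\ge2/3$, none of $E_1,\dots,E_4$ occurs. By (i), there are then two cases.

- Bidder $A_t$ wins $z_t$. She wins nothing else and bids less than $\theta$ on $x$. By (iv), $\tau_A$ is stubborn.
- Bidder $C$ wins $z_t$. Then $B_r$ wins exactly $\{y_r\}$, and she bids zero on $z_t$ by Lemma 3.1(c). By (iv), $\tau_B$ is stubborn.

Since $\tau_A$ and $\tau_B$ have the same distribution, each is stubborn with probability at least $1/3$. ∎

### 3.3 An Inefficient Equilibrium

*Proof of Theorem 3.1.* Let $h=\lfloor(m-g)/2\rfloor\ge2m/5$. Choose uniformly a set $K$ of $g$ items, distinct items $z_1,x_1,\dots,z_h,x_h$ outside $K$, and distinct bidders $i_1,i'_1,\dots,i_h,i'_h$. Call an index $\ell$ *successful* if $(i_\ell,z_\ell,x_\ell,K)$ is stubborn and $(i'_\ell,z_\ell,K)$ is quiet. By Lemma 3.2, each index is successful with probability at least $1/3+5/6-1=1/6$. Fix a choice with $s\ge h/6\ge m/15$ successful indices, and renumber them $1,\dots,s$.

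*The background.* Consider a guarded market with only guards and null bidders. The guard level is $V+1$ on $K$ and $\theta$ elsewhere. For $\ell\le s$, the two guards of $z_\ell$ are $i_\ell$ and $i'_\ell$. This market has a CE satisfying $\Lambda$. By Lemma 3.1, it therefore has a profile satisfying $\Lambda$ in which every item goes to one of its guards, with a bid equal to the guard level. Fix such a profile.

*The replacement.* For each $\ell\le s$, give $i_\ell$ the valuation and bids of her stubborn triple, and give $i'_\ell$ those of her quiet triple. Leave all other valuations, all other bids and the priority orders unchanged. The resulting market is unit-demand.

For $\ell\le s$, bidder $i_\ell$ bids at least $1-\delta/2>\theta$ on $z_\ell$ and everyone else bids at most $\theta$, so $i_\ell$ wins $z_\ell$. On every other item, the previous winner has not been replaced and all new bids are strictly below hers, so she still wins. Hence $i_\ell$ wins exactly $\{z_\ell\}$, bidder $i'_\ell$ wins nothing, and every other bidder keeps her bundle. Every bidder's triple is one that $\Lambda$ permits.

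*The profile is a PNE.*

- Bidder $i_\ell$ has utility at least $1-\theta$. Bundles without $z_\ell$ are worth at most $1-\theta$ to her, and adding items to $z_\ell$ adds no value.
- Bidder $i'_\ell$ values only $z_\ell$ and items of $K$. Each of these is priced above $1-\theta$, which is her maximum value.
- A remaining guard who wins her item pays at most her value. One who loses it faces a price equal to her value. Null bidders cannot gain.

*Welfare.* We have $SW\le s+\theta m+g(V+1)$. Giving $x_\ell$ to $i_\ell$ and $z_\ell$ to $i'_\ell$ for all $\ell\le s$ shows that $OPT\ge2(1-\theta)s$. Since $s\ge m/15$, $m\ge k^9$ and $g(V+1)=O(k^8)$,
$$\frac{SW}{OPT}\le\frac{1+15\theta+15g(V+1)/m}{2(1-\theta)}=\frac12+O(1/k).\qquad∎$$

## 4 S2PA with Gross Substitutes Valuations

**Theorem 4.1.**

*(a) Every GS market has an efficient PNE satisfying NOB and NUB.*

*(b) For every valuation $v$ that is not GS, there is a GS valuation $w$ such that the two-bidder market $(v,w)$ has no CCE satisfying NOB and NUB.*

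For part (b) we turn a violation of GS into prices. The next lemma is a variant of the price description of such violations in [14, 13]. We prove it because we need the prices to be nonnegative.

**Lemma 4.1.** *Suppose that $v$ is not GS. Then there are prices $q\ge0$, a number $c>0$, disjoint sets $S$ and $X=\{x,x'\}$, and a set $B$ disjoint from $X$, with the following properties. Writing $\pi(T)=v(T)-q(T)$ and $A=S\cup X$:*

- $\pi(B)=\pi(A)-3c$;
- $\pi(T)\le\pi(A)$ *if* $T\setminus S=X$;
- $\pi(T)\le\pi(B)$ *if* $T\setminus S\ne X$.

*Proof.* In each of two cases we choose $S$ and two or three *named* items outside it. Items of $S$ have price $0$, and all other unnamed items have price $v([m])+1$. Adding $S$ to a bundle never lowers $\pi$, and a bundle with an unnamed item outside $S$ has $\pi<0\le\pi(S)$. So it suffices to compare the surpluses $\sigma(T)=u(T)-q(T)$ of sets $T$ of named items, where $u=v(\cdot\mid S)$.

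If $v$ is not submodular, choose $S,x,x'$ with $3c:=u(xx')-u(x)-u(x')>0$. Set $q_x=u(x)$, $q_{x'}=u(x')$ and $B=S$. Then $\sigma(xx')=3c$, and the other three surpluses are zero.

If $v$ is submodular, choose $S,x,x',y$ violating (1), and let $3c$ be the left side minus the right side. Set
$$q_x=u(xx')-u(x')-3c,\qquad q_{x'}=u(xx')-u(x)-3c.$$
The definition of $c$ gives
$$q_x\ge u(x\mid y)\ge0,\qquad q_{x'}\ge u(x'\mid y)\ge0.\tag{2}$$
We have $\sigma(x)=\sigma(x')=\sigma(xx')-3c$. This common value is $\sigma_0=u(x)+u(x')-u(xx')+3c$, which is positive by submodularity. By (2) and monotonicity, $\sigma_0\le u(x)-u(x\mid y)\le u(y)$.

Set $q_y=u(y)-\sigma_0\ge0$ and $B=S\cup\{y\}$, so that $\sigma(y)=\sigma_0$. By (2) and submodularity, adding $x$, $x'$ or both to $y$ does not increase the surplus. Thus every named set other than $X$ has surplus at most $\sigma_0$. ∎

*Proof of Theorem 4.1.* (a) Fix any priority orders. Among the optimal allocations of all items, choose one that maximizes the sum of the winners' priority ranks. Let $q$ be Walrasian prices, and set $b_{ij}=v_i(j\mid S_i\setminus\{j\})$.

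For $j\in S_i$ and $i'\ne i$, the Walrasian property gives $b_{i'j}\le q_j\le b_{ij}$. If the two bids are equal, then moving $j$ to $i'$ preserves optimality, so $i$ has priority over $i'$. The bids therefore produce the chosen allocation.

Bidder $i$ faces prices at most $q$ on $S_i$ and at least $q$ elsewhere, so $S_i$ remains a best bundle. NUB holds with equality, and NOB follows from submodularity.

(b) Apply Lemma 4.1 to the valuation $v$ of bidder 1. Give bidder 2 the GS valuation
$$w(T)=q(T)+2c\cdot\mathbf 1[T\cap X\ne\emptyset].$$
Consider a profile satisfying NOB and NUB, in which bidder 1 wins $T$ and bidder 2 wins $W=[m]\setminus T$. Write the bids of bidder 2 as $q+e$. NUB gives $e\ge0$, and NOB gives
$$e(W)\le2c\cdot\mathbf 1[W\cap X\ne\emptyset].$$
The utility of bidder 1 is $\pi(T)-e(T)$. Since $e(A)\le e(T)+e(W)$, her gain from buying $A$ is at least $\pi(A)-\pi(T)-e(W)$.

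If $T\setminus S\ne X$, this gain is at least $3c-2c=c$. If $T\setminus S=X$, then $e(W)=0$ and the gain is nonnegative. In a CCE we must therefore have $T\setminus S=X$ almost surely.

In that event bidder 2 wins neither item of $X$, so NUB gives $e(X)\ge4c$. Since $e(W)=0$ and $B\cap X=\emptyset$, we get $e(B)\le e(T)-4c$. Buying $B$ then gains at least $\pi(B)-\pi(A)+4c=c$, a contradiction. ∎

The next observation is a form of the known correspondence between Walrasian equilibria and pure equilibria of S1PA [10]. It shows that Theorem 3.1 fails if existence is required only in GS markets.

**Observation 4.1.** *Consider the local condition that $S_i$ maximizes $v_i(T)-b_i(T)$. It implies NOB, and every profile satisfying it is efficient. If the priority orders are part of the equilibrium, then every GS market has a PNE satisfying it.*

*Proof.* Taking $T=\emptyset$ gives NOB. Let $q$ be the vector of winning bids. Then $v_i(S_i)-q(S_i)\ge v_i(T)-b_i(T)\ge v_i(T)-q(T)$ for every $T$. Summing over the bundles $T$ of an optimal allocation gives $SW\ge OPT$. For existence, let everyone bid the Walrasian prices, and break ties according to an optimal allocation. ∎

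## 5 S2PA with Submodular Valuations

By Theorem 4.1, existence in submodular markets requires relaxing NOB or NUB. The following relaxation suffices.

**Theorem 5.1.** *Let $0<\beta\le1$ and $\gamma\ge\max\{1,\beta(m-1)\}$. Every submodular market has an efficient PNE satisfying $\gamma$-NOB and $\beta$-NUB.*

*Proof.* Choose an optimal allocation as in the proof of Theorem 4.1(a). As in [3], order each $S_i$, and let $q_j$ be the marginal value of $j\in S_i$ given its predecessors. Then $q(S_i)=v_i(S_i)$, and $q(T)\le v_i(T)$ for all $T\subseteq S_i$. For $j\in S_i$, let $r_j=\max_{i'\ne i}v_{i'}(j\mid S_{i'})$. Optimality and submodularity give
$$r_j\le v_i(j\mid S_i\setminus\{j\})\le q_j.$$
Let bidder $i$ bid $\gamma q_j$ on each $j\in S_i$, and $\beta v_i(j\mid S_i)$ on every other item. A tie can occur only if moving the item preserves optimality, so these bids produce the chosen allocation. They satisfy $\gamma$-NOB and $\beta$-NUB.

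Suppose that bidder $i$ drops $A\subseteq S_i$ and adds $B\subseteq[m]\setminus S_i$. Define
$$\Delta=q(B)-v_i(B\mid S_i),\qquad d_j=v_i\big(j\mid(S_i\cup B)\setminus\{j\}\big)\quad\text{for } j\in A.$$
Moving $B$ to bidder $i$ costs the other bidders at most $q(B)$ in value, so optimality gives $\Delta\ge0$. After this move, pass a single item $j\in A$ to the bidder who attains $r_j$. Bidder $i$ loses $d_j$, and by submodularity the recipient gains at least $r_j$. Optimality now gives $r_j-d_j\le\Delta$, and hence $\beta r_j-d_j\le\beta\Delta$.

By submodularity, the gain from the deviation is at most
$$v_i(B\mid S_i)+\sum_{j\in A}(\beta r_j-d_j)-\gamma q(B)\ \le\ v_i(B\mid S_i)+\beta|A|\Delta-\gamma q(B).$$
Either $B=\emptyset$ and $\Delta=0$, or $|A|\le m-1$. In both cases $\beta|A|\Delta\le\gamma\Delta$. The gain is therefore at most $(1-\gamma)\,v_i(B\mid S_i)\le0$. ∎

For $\beta=1$, the factor $m-1$ is best possible.

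**Proposition 5.1.** *For every $m\ge3$ and $1\le\gamma<m-1$, some market with two submodular bidders has no PNE satisfying $\gamma$-NOB and NUB.*

*Proof.* The items are $y$ and a set $X$ of size $m-1$. For a small $\varepsilon>0$, let
$$v_1(S)=\begin{cases}|S\cap X|,&y\notin S,\\[2pt] \tfrac12\big(m-1+|S\cap X|\big),&y\in S,\end{cases}$$
$$v_2(S)=(1-\varepsilon)\,\mathbf 1[S\cap X\ne\emptyset]+\left(\tfrac12+\varepsilon\right)\mathbf 1[y\in S].$$
Both are coverage valuations. For $v_1$, each $x\in X$ covers two elements of weight $1/2$ that no other item of $X$ covers, and $y$ covers one of the two.

In a PNE, the price of an item is at most its winner's marginal value. Under NUB, it is at least the loser's marginal value. We apply this comparison three times.

1. Bidder 2 wins at most one item of $X$. Otherwise her marginal value for such an item would be $0$, while that of bidder 1 is at least $1/2$.
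2. The marginal value of $y$ to bidder 1 is therefore at most $1/2$, so bidder 2 wins $y$.
3. Each item of $X$ then has marginal value $1>1-\varepsilon$ to bidder 1, so she wins all of $X$.

By NUB, bidder 1 pays at least $1-\varepsilon$ per item, so her utility is at most $(m-1)\varepsilon$. Buying $y$ alone yields at least $(m-1)/2-b_{2y}$. Hence
$$\frac{b_{2y}}{v_2(y)}\ge(m-1)\,\frac{1-2\varepsilon}{1+2\varepsilon},$$
which exceeds $\gamma$ for small enough $\varepsilon$. ∎

Example 1.1 is this market with $m=3$ and $\varepsilon=1/10$, scaled by $10$.

Finally, the case $\gamma=1$ of Theorem 5.1 shows that the error term in Theorem 3.1 cannot be replaced by $o(1/m)$.

**Corollary 5.1.** *Let $m\ge2$ and $\beta=1/(m-1)$. Every submodular market has a PNE satisfying NOB and $\beta$-NUB. Every CCE of such a market that satisfies these conditions has expected welfare at least $\left(\frac12+\frac1{4m-2}\right)OPT$.*

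*Proof.* Existence follows from Theorem 5.1. For the welfare bound we use the revenue argument of [6]. Let $S^*$ be an optimal allocation. Each item's price is at least any losing bid on it, so the revenue satisfies
$$Rev\ge\sum_i b_i(S_i^*\setminus S_i)\ge\beta\sum_i v_i(S_i^*\mid S_i)\ge\beta\,(OPT-SW).$$
Every CCE of a submodular market that satisfies NOB has $\mathbb E[SW-Rev]\ge OPT-\mathbb E[SW]$ ([3]; see [6, Theorem 2.3]). Combining the two inequalities gives
$$\mathbb E[SW]\ge\frac{1+\beta}{2+\beta}\,OPT=\frac m{2m-1}\,OPT.\qquad∎$$
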